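# The price of invariance in representations of almost normal transfer operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation of a Markov process should capture the leading part of the transfer operator and be nearly invariant under it. For normal operators the two goals agree. We determine how far they conflict for a compact contraction $T$ with $\|T^*T-TT^*\|\le\nu$, for small $\nu$, using complex-valued features and population quantities. For every $r$ we construct a Gaussian autoregressive process on which any $r$ mean-zero features with invariance error at most $\varepsilon$ lose at least a constant times
$$\min\Big\{1,\ \nu^{2/3}+\sqrt{\nu\log(1+\nu/\varepsilon^2)}\Big\}$$
of the optimal projection score per feature. We prove upper bounds for every such $T$, with constants independent of $r$ and of the state space. They match the lower bound when $\varepsilon\ge C\sqrt\nu$, and when $\varepsilon\le\nu^{1/2+a}$ for a fixed $a>0$. In the remaining window they match up to a factor $\sqrt{\log(1/\nu)}$.

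## 1 Introduction

Transfer operators are often learned in two steps. One first selects an $r$-dimensional space $\mathcal H$ of observables, and then estimates the compression of the operator $T$ to $\mathcal H$. The model is informative if this compression retains the dominant part of $T$. Its forecasts are reliable if $T$ maps $\mathcal H$ almost into itself.

The DPNets of Kostic et al. (2024) take for $\mathcal H$ the leading left singular space, whose invariance error is at most $\sigma_{r+1}(T)$. The authors attribute its distance from a leading invariant subspace to the non-normality of $T$, without quantifying the dependence. For the singular space there is in fact no continuous dependence. In our example $T$ is arbitrarily close to normal, the error equals $\sigma_{r+1}(T)$, and the compression is zero. We therefore ask what the *best* space can achieve at a given level of non-normality.

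**Previous work** Singular spaces are also the target of VAMPnets (Mardt et al., 2018) and of Jeong et al. (2025). Optimal mode decomposition (Wynn et al., 2013) fits a single space to both present and future states. Strahan et al. (2023) seek invariant spaces by subspace iteration, and Conradie et al. (2026) measure the invariance of a given dictionary.

The closest result is the optimal form of Lin's theorem (Lin, 1997), due to Kachkovskiy and Safarov (2016): a matrix with $\|T^*T-TT^*\|\le\nu$ is within $C\sqrt\nu$ of a normal matrix. This gives one point of the trade-off, with error and loss both $O(\sqrt\nu)$, and we use it as a tool. The bound of Henrici (1962) controls exactly invariant subspaces, but depends on the dimension. Small perturbations can stabilize spectra in the large-dimension limit (Śniady, 2002). For one feature, our Theorem 2 follows by combining the pseudospectral bound on powers (Trefethen and Embree, 2005) with an argument for hyponormal operators (Stampfli, 1962). Our example uses a slowly varying weighted shift, a standard almost normal operator since Berg (1975).

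**Contributions** For compact contractions and every $r$ we prove the following. **1)** Allowing an error of order $\nu^{1/3}$ reduces the loss per feature from $\sqrt\nu$ to $\nu^{2/3}$ (Thm. 1). **2)** The error can be brought down to any $\varepsilon\in(0,\nu]$, in operator norm, at a loss of order $\sqrt{\nu\log(1/\varepsilon)}$ (Thm. 2). **3)** One Gaussian process shows that neither rate can be improved (Thm. 3).

**Notation** We write $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms, and $P_{\mathcal H}$ for the orthogonal projection onto $\mathcal H$. The singular values of $T$ are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. We set $\nu(T):=\|T^*T-TT^*\|$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Leading and invariant representations

**Background** Let $(X_t)$ be a Markov chain with invariant law $\pi$. Its transfer operator $Tf(x)=\mathbb E[f(X_1)\mid X_0=x]$ is a contraction on $L^2_\pi$. The constants form a known reducing subspace, so we restrict $T$ to mean-zero functions. Our upper bounds use only that $T$ is a compact contraction on a complex Hilbert space of dimension at least $r$. Complex features are needed even for normal operators: a quarter turn of the plane compresses to zero on every real line.

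**Two requirements** For $\dim\mathcal H=r$, define the *invariance error* and the *optimality gap* by
$$\operatorname{Err}(\mathcal H):=\|(I-P_{\mathcal H})TP_{\mathcal H}\|,\qquad \operatorname{Gap}(\mathcal H):=\frac1r\Big(\sum_{j\le r}\sigma_j^2-\|P_{\mathcal H}TP_{\mathcal H}\|_{\rm HS}^2\Big).$$

The first is the approximation error of Kostic et al. (2024) for orthonormal features. It controls forecasts, since $\|T^tf-(P_{\mathcal H}TP_{\mathcal H})^tf\|\le t\operatorname{Err}(\mathcal H)\|f\|$ for $f\in\mathcal H$.

The second lies in $[0,1]$. It compares the maximum of their two-space score with the score of the one space used downstream. If $T$ is Hilbert–Schmidt, $r\operatorname{Gap}(\mathcal H)$ is the excess squared error of $P_{\mathcal H}TP_{\mathcal H}$ over the truncated SVD. By Pythagoras,
$$r\operatorname{Gap}(\mathcal H)=\Big(\sum_{j\le r}\sigma_j^2-\operatorname{tr}(P_{\mathcal H}T^*T)\Big)+\|(I-P_{\mathcal H})TP_{\mathcal H}\|_{\rm HS}^2.\tag{1}$$

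**Problem** We study the worst-case trade-off
$$\Gamma_r(\nu,\varepsilon):=\sup_{\nu(T)\le\nu}\ \inf\{\operatorname{Gap}(\mathcal H):\dim\mathcal H=r,\ \operatorname{Err}(\mathcal H)\le\varepsilon\},$$
where $T$ ranges over compact contractions. Our bounds on $\Gamma_r$ are unchanged if $T$ ranges only over compact transfer operators.

## 3 The trade-off

We begin with errors above the scale $\sqrt\nu$.

**Theorem 1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $T$ be a compact contraction with $\nu(T)\le\nu$, and let $\eta\ge\sqrt\nu>0$. For every $r$ there is an $r$-dimensional space with*
$$\operatorname{Err}(\mathcal H)\le C_1\eta,\qquad \operatorname{Gap}(\mathcal H)\le C_1(\nu/\eta+\eta^2).$$

The choice $\eta=\nu^{1/3}$ gives a gap of order $\nu^{2/3}$. For $r=1$, rescaling shows that the numerical radius $w(T)$ of a compact operator satisfies $\|T\|^2-w(T)^2\le C(\|T\|\,\nu(T))^{2/3}$.

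Errors far below $\sqrt\nu$ need a different construction.

**Theorem 2.** *Let $T$ be a compact contraction with $\nu(T)\le\nu$, and let $0<\varepsilon\le\nu\le1/4$. For every $r$ there is an $r$-dimensional space with*
$$\operatorname{Err}(\mathcal H)\le\varepsilon,\qquad \operatorname{Gap}(\mathcal H)\le C\sqrt{\nu\log(1/\varepsilon)}.$$

The error is measured in operator norm, yet $r$ does not enter the logarithm. For the converse, put
$$\Psi(\nu,\varepsilon):=\min\Big\{1,\ \nu^{2/3}+\sqrt{\nu\log(1+\nu/\varepsilon^2)}\Big\},\qquad\Psi(\nu,0):=1.$$

**Theorem 3.** *There are absolute constants $c,\nu_0>0$ with the following property. For every $\nu\in(0,\nu_0]$ and every $r$ there is a stationary Gaussian autoregressive process whose transfer operator on mean-zero functions is Hilbert–Schmidt, has $\nu(T)\le\nu$, and satisfies*
$$\operatorname{Gap}(\mathcal H)\ge c\,\Psi(\nu,\operatorname{Err}(\mathcal H))\qquad\text{whenever }\dim\mathcal H=r.$$

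This bound holds for every space of features. It therefore applies to every score, architecture and sample size.

**Corollary 1.** *For $0<\nu\le\nu_0$, $\varepsilon>0$ and every $r$,*
$$c\,\Psi(\nu,\varepsilon)\le\Gamma_r(\nu,\varepsilon)\le C\kappa\,\Psi(\nu,\varepsilon).$$
*One may take $\kappa=1$ if $\varepsilon\ge C_1\sqrt\nu$, and $\kappa=a^{-1/2}$ if $\varepsilon\le\nu^{1/2+a}$ with $0<a\le1/2$. In all cases one may take $\kappa=\sqrt{\log(1/\nu)}$.*

In particular, the following orders are exact, uniformly in $r$.

| Allowed error | Order of $\Gamma_r(\nu,\varepsilon)$ |
|---|---|
| $\varepsilon\ge\nu^{1/3}$ | $\nu^{2/3}$ |
| $C_1\sqrt\nu\le\varepsilon\le\nu^{1/3}$ | $\nu/\varepsilon$ |
| $e^{-1/\nu}\le\varepsilon\le\nu^{0.51}$ | $\sqrt{\nu\log(1/\varepsilon)}$ |
| $0<\varepsilon\le e^{-1/\nu}$ | $1$ |

Exact invariance can thus cost a constant however small $\nu$ is. An error of $e^{-o(1/\nu)}$ is always compatible with a vanishing gap.

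## 4 Methods

Both constructions operate on a sufficiently accurate finite-rank approximation of $T$ (App. A). At the population level, they can therefore be applied to the output of DPNets trained with enough features.

**Stretching the singular values** For Theorem 1 we keep the singular vectors of $T$ and spread out the singular values near $\sigma_r$ by a factor of order $\eta^2/\nu$. The resulting matrix $Z$ has $\nu(Z)\le C\eta^2$, so it is within $C\eta$ of a normal matrix. We return the leading invariant subspace of that matrix. Undoing the stretch preserves the $O(\eta)$ error, while shrinking the uncertainty near $\sigma_r$ from $\eta$ to $\nu/\eta$. The stretch is chosen so that neither it nor its inverse loses a logarithm in operator norm (App. B).

**Deflation with small perturbations** For Theorem 2 we build $\mathcal H$ together with a perturbation $E$ such that $T+E$ leaves $\mathcal H$ invariant. Starting from $\mathcal H=\{0\}$ and $E=0$, we repeat the following steps $r$ times.

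1. Find a unit vector $x$ in a leading singular space of $T$ such that $(T+E)^kx\perp\mathcal H$ and $x$ avoids the directions in which $E$ is already large.
2. Apply to $x$ the resolvent of the compression to $\mathcal H^\perp$, obtaining an approximate eigenvector with a large eigenvalue. Use an exact eigenvector if a suitable one exists.
3. Add this vector to $\mathcal H$ and absorb its residual into $E$.

The avoidance in step 1 keeps $\|E\|$ bounded independently of $r$. It is in the spirit of greedy proofs of restricted invertibility (Spielman and Srivastava, 2012). Details are in App. C.

## 5 Example

**Transport on a ring** Let $0<\nu\le1/4$ and $m=\lceil1/\nu\rceil$. For $n\in\mathbb Z_m$, let $|n|$ be the distance to $0$ on the cycle, and set
$$w_n=\sqrt{1-\nu|n|}\in[1/2,1].$$
Let $K$ be the direct sum of $r$ copies of the shift $e_n\mapsto w_ne_{n+1}$. With independent standard Gaussian vectors $\xi_t$, consider
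$$X_{t+1}=\tfrac14K^\top X_t+\big(I-\tfrac1{16}K^\top K\big)^{1/2}\xi_t.\tag{2}$$
This describes $r$ noisy fields carried around a ring under slowly varying damping. The invariant law is standard Gaussian. App. D shows that this process satisfies Theorem 3.

**The DPNets representation** On linear functions the transfer operator acts as $K/4$. The leading $r$ left singular functions are the coordinates at site $1$, and $T$ maps them to multiples of the coordinates at site $2$. For their span,
$$P_{\mathcal H}TP_{\mathcal H}=0,\qquad \operatorname{Gap}(\mathcal H)=\tfrac1{16},\qquad\operatorname{Err}(\mathcal H)=\tfrac14\sqrt{1-\nu}=\sigma_{r+1}.$$
The error bound of Kostic et al. (2024) is thus attained however small $\nu$ is. With the same number of features, Theorems 1 and 2 make both the error and the gap tend to zero with $\nu$.

## 6 Conclusions

Almost normal compact transfer operators have representations that are both nearly leading and nearly invariant, although the singular space need not be one. We determined the worst-case trade-off up to constants outside a window around and just below $\varepsilon=\sqrt\nu$. There a factor of at most $\sqrt{\log(1/\nu)}$ remains. The upper bounds are existence results for complex-valued features, and we have not addressed the statistical or computational cost of attaining them.

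# Appendix

- App. A collects standard tools and reduces the upper bounds to matrices.
- Apps. B and C prove Theorems 1 and 2.
- App. D proves Theorem 3 and Corollary 1.

## A Background

We use one deep result.

**Fact** (Kachkovskiy and Safarov, 2016, Thm. 1.1, for matrix algebras). *For every complex square matrix $Z$ there is a normal matrix $N$ with $\|Z-N\|\le C\,\nu(Z)^{1/2}$, where $C$ is absolute.*

The next lemma is a standard criterion for operator Lipschitz functions (see Aleksandrov and Peller, 2016).

**Lemma 1.** *Let $f\in C^2(\mathbb R)$ with $f'-1\in L^2$ and $f''\in L^2$. For Hermitian matrices $X,Y$,*
$$\|f(X)-f(Y)\|\le\big(1+C\|f'-1\|_2^{1/2}\|f''\|_2^{1/2}\big)\|X-Y\|.$$

*Proof.* Write $f'(x)-1=\int\phi(t)e^{itx}dt$. Splitting at $|t|=R$, Cauchy–Schwarz and Plancherel give
$$\|\phi\|_1\le C\big(R^{1/2}\|f'-1\|_2+R^{-1/2}\|f''\|_2\big),$$
and we optimize over $R$. The claim follows from
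$$f(x)=f(0)+x+\int\phi(t)\frac{e^{itx}-1}{it}\,dt$$
and $\|e^{itX}-e^{itY}\|\le|t|\,\|X-Y\|$. ∎

The following is the hyponormal growth argument of Stampfli (1962), with an error term.

**Lemma 2.** *If $y=Tx\ne0$, then $\|Ty\|^2/\|y\|^2\ge\|Tx\|^2/\|x\|^2-\nu(T)$.*

*Proof.* We have $\|y\|^2=\langle T^*y,x\rangle\le\|T^*y\|\|x\|$ and $\|Ty\|^2\ge\|T^*y\|^2-\nu(T)\|y\|^2$. ∎

**Reduction to matrices** Replacing $T$ by a contraction within distance $\zeta$ changes each of $\nu(T)$, $\operatorname{Err}(\mathcal H)$ and $\operatorname{Gap}(\mathcal H)$ by at most $4\zeta$. Truncate the SVD, restrict to a finite-dimensional space containing the retained left and right singular vectors, and slightly raise the zero singular values. For any $\zeta>0$, this gives such a contraction of the form $M\oplus0$, with $M$ an invertible matrix of size $n\ge r$.

It therefore suffices to prove Theorem 1, and Theorem 2 with $\nu\le1/2$, for invertible matrices. The general statements follow by taking $\zeta$ small and applying these to $M$ with parameters $(2\nu,2\eta)$ and $(2\nu,\varepsilon/2)$, respectively.

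## B Proof of Theorem 1

Let $\tau=\nu/\eta^2\in(0,1]$, and define
$$g(x)=x-(1-\tau)\big(\arctan(x-1)+\pi/4\big).$$
Then $g(0)=0$ and, with $u=x-1$,
$$g'(x)=\frac{\tau+u^2}{1+u^2}.$$
So $g$ is an increasing bijection of $\mathbb R$. Put $f=g^{-1}$ and $h(y)=\operatorname{sign}(y)\sqrt{g(y^2)}$.

**Lemma 3.** *For Hermitian matrices $X,Y$,*
$$\|f(X)-f(Y)\|\le C\tau^{-1}\|X-Y\|,\qquad\|h(X)-h(Y)\|\le C\|X-Y\|.$$

*Proof.* We have $f'(g(x))-1=(1-\tau)/(\tau+u^2)$. Changing variables gives
$$\|f'-1\|_2^2\le\int\frac{du}{\tau+u^2}=\pi\tau^{-1/2},\qquad \|f''\|_2^2\le\int\frac{4u^2(1+u^2)}{(\tau+u^2)^5}\,du\le C\tau^{-7/2}.$$
Lemma 1 yields the first bound.

For the second, write $h(y)=y\sqrt{1-(1-\tau)q(y^2)}$, where
$$q(x)=\frac{\arctan(x-1)+\pi/4}{x}=\int_0^1\frac{dt}{1+(tx-1)^2}.$$
The function $q$ is smooth, $\sup_{x\ge0}q(x)<1$, and $q^{(j)}(x)=O(x^{-1-j})$ as $x\to\infty$ for $j\le2$. Hence $|h'(y)-1|+|h''(y)|\le C/(1+y^2)$, uniformly in $\tau$. Lemma 1 applies again. ∎

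**The space** Write the SVD as $T=\sum_j\sigma_ju_jv_j^*$. Define $s>0$ by $s^2g(1)=\sigma_r^2$. Since $g(1)\ge1-\pi/4$, we have $s\le3$. Set
$$a_j=s\sqrt{f(\sigma_j^2/s^2)},\qquad Z=\sum_ja_ju_jv_j^*.$$
The $a_j$ are nonincreasing, $a_r=s$, and $\sigma_j=s\,h(a_j/s)$. Also
$$Z^*Z=s^2f(T^*T/s^2),\qquad ZZ^*=s^2f(TT^*/s^2).$$
Lemma 3 therefore gives $\nu(Z)\le C\nu/\tau=C\eta^2$.

By the Fact, there is a normal $N$ with $\delta:=\|Z-N\|\le C\eta$. Write $N=\sum_lb_lu_l'v_l'^*$, where $(v'_l)$ is an orthonormal eigenbasis, $u'_l$ is a unimodular multiple of $v'_l$, and $b_1\ge b_2\ge\dots\ge0$. Take
$$\mathcal H=\operatorname{span}(v'_1,\dots,v'_r).$$

**The error** The space $\mathcal H$ is invariant under $T'=\sum_ls\,h(b_l/s)u'_lv_l'^*$. Because $h$ is odd, the function $y\mapsto s\,h(y/s)$ maps
$$\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}\mapsto\begin{pmatrix}0&T\\T^*&0\end{pmatrix},\qquad\begin{pmatrix}0&N\\N^*&0\end{pmatrix}\mapsto\begin{pmatrix}0&T'\\T'^*&0\end{pmatrix}.$$
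By Lemma 3, $\operatorname{Err}(\mathcal H)\le\|T-T'\|\le C\delta\le C\eta$.

**The gap** The second term of (1) is at most $r\operatorname{Err}(\mathcal H)^2\le Cr\eta^2$. To bound the first, let $p_{jl}=|v_j^*v_l'|^2$, which is a doubly stochastic matrix. Let $\Omega$ be the set of pairs $(j,l)$ with exactly one index at most $r$. Then
$$\sum_{j\le r}\sigma_j^2-\operatorname{tr}(P_{\mathcal H}T^*T)=\sum_\Omega p_{jl}\,|\sigma_j^2-\sigma_r^2|,\qquad\sum_\Omega p_{jl}\le2r.\tag{3}$$

Put $\Delta=Z-N$. As in Wedin (1972),
$$\begin{pmatrix}u_j^*\Delta v'_l\\ v_j^*\Delta^*u'_l\end{pmatrix}=\begin{pmatrix}a_j&-b_l\\-b_l&a_j\end{pmatrix}\begin{pmatrix}v_j^*v'_l\\u_j^*u'_l\end{pmatrix}.$$
The smallest singular value of this $2\times2$ matrix is $|a_j-b_l|$. Hence
$$p_{jl}(a_j-b_l)^2\le|u_j^*\Delta v'_l|^2+|v_j^*\Delta^*u'_l|^2.$$
Summed over either index, the right side is at most $2\delta^2$. It follows that $\sum_\Omega p_{jl}(a_j-b_l)^2\le4r\delta^2$.

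Let $d_j=|a_j-s|$. For $(j,l)\in\Omega$, the number $s$ lies between $a_j$ and $a_l$, and $|a_l-b_l|\le\delta$ by Weyl's inequality. Thus $d_j\le|a_j-b_l|+\delta$, and
$$\sum_\Omega p_{jl}d_j^2\le12r\delta^2.\tag{4}$$

The formula for $g'$ gives $|g(1+u)-g(1)|\le\min\{|u|,\ \tau|u|+|u|^3/3\}$. Apply this with $u=a_j^2/s^2-1$. If $d_j\le s$ then $|u|\le3d_j/s$, and otherwise $|u|\le3d_j^2/s^2$. In both cases
$$|\sigma_j^2-\sigma_r^2|\le9\tau d_j+9d_j^2.$$
By (4) and Cauchy–Schwarz, the first quantity in (3) is at most $Cr(\tau\delta+\delta^2)\le Cr(\nu/\eta+\eta^2)$. ∎

## C Proof of Theorem 2

Let $T$ be an $n\times n$ contraction with $\nu(T)\le\nu$, where $0<\varepsilon\le\nu\le1/2$. Set
$$L=\log(1/\varepsilon),\qquad k=\lceil\sqrt{L/\nu}\,\rceil,\qquad d=\lfloor2\varepsilon^2r\rfloor,\qquad\gamma=8k\nu+4L/k+2\varepsilon^2.$$
We construct orthonormal vectors $u_1,\dots,u_r$ and vectors $b_1,\dots,b_r$ of norm at most $\varepsilon^2$. Writing $\mathcal H_i=\operatorname{span}(u_1,\dots,u_i)$ and $E_i=\sum_{j\le i}b_ju_j^*$, we maintain:

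- (a) $\|E_i\|\le\varepsilon$;
- (b) $\mathcal H_i$ is invariant under $T+E_i$;
- (c) $|u_j^*Tu_j|^2\ge\sigma_{j+d}^2-\gamma$ for $j\le i$.

These hold for $i=0$. Assume they hold for some $i<r$.

**Directions to avoid** The matrix $E_iE_i^*=\sum_{j\le i}b_jb_j^*$ has trace at most $r\varepsilon^4$. Let $\mathcal G$ be the span of its eigenvectors with eigenvalue above $\varepsilon^2/2$. Then $\dim\mathcal G\le d$.

Suppose $b\perp\mathcal G$ and $\|b\|\le\varepsilon^2$. Then $\mathcal G$ reduces $E_iE_i^*+bb^*$. This matrix agrees with $E_iE_i^*$ on $\mathcal G$, and on $\mathcal G^\perp$ its norm is at most $\varepsilon^2/2+\varepsilon^4\le\varepsilon^2$. So any such choice of $b_{i+1}$ preserves (a).

**The next vector** Put $\widetilde T=T+E_i$, so that $\nu(\widetilde T)\le\nu+4\varepsilon+\varepsilon^2\le6\nu$. Let $Q=I-P_{\mathcal H_i}$, and let $S$ be the compression of $\widetilde T$ to $\mathcal H_i^\perp$. By (b), $Q\widetilde T=SQ$. Set
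$$\alpha=\sigma_{i+1+d}^2-8k\nu.$$
If $\alpha\le0$, take any unit eigenvector of $S$ as $u_{i+1}$, and take $b_{i+1}=0$. Then (a) and (b) hold, and (c) is trivial.

Now let $\alpha>0$, which implies $i+1+d\le n$. The conditions $x\perp\mathcal G$ and $\widetilde T^kx\perp\mathcal H_i$ impose at most $d+i$ linear constraints. Hence some unit vector $x$ in the span of the first $i+1+d$ right singular vectors of $T$ satisfies both. It has $\|\widetilde Tx\|^2\ge\sigma_{i+1+d}^2-2\nu$. Iterating Lemma 2 gives, for $0\le j<k$,
$$\|\widetilde T^{j+1}x\|^2\ge(\sigma_{i+1+d}^2-2\nu-6j\nu)\|\widetilde T^jx\|^2\ge\alpha\|\widetilde T^jx\|^2.$$
Therefore
$$\|S^kQx\|=\|Q\widetilde T^kx\|=\|\widetilde T^kx\|\ge\alpha^{k/2}.\tag{5}$$

Let $\rho=\varepsilon^{2/k}\sqrt\alpha\le1$. We claim that there are a unit vector $u\perp\mathcal H_i$, a vector $b\perp\mathcal G$ and a number $z$ with
$$Su+Qb=zu,\qquad\|b\|\le\varepsilon^2,\qquad|z|\ge\rho.\tag{6}$$
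If $S$ has an eigenvalue of modulus at least $\rho$, take its eigenvector and $b=0$. Otherwise
$$S^kQx=\frac1{2\pi\mathrm i}\oint_{|z|=\rho}z^k(z-S)^{-1}Qx\,dz.$$
By (5), at some point $z$ of this circle the vector $v=(z-S)^{-1}Qx$ has norm at least $\alpha^{k/2}\rho^{-k-1}\ge\varepsilon^{-2}$. Then $u=v/\|v\|$ and $b=x/\|v\|$ satisfy (6).

Set $u_{i+1}=u$ and $b_{i+1}=b$. The operator $\widetilde T+bu^*$ agrees with $\widetilde T$ on $\mathcal H_i$ and maps $u$ into $zu+\mathcal H_i$. This proves (b). Since $E_iu=0$, we have $u^*Tu=z-u^*b$, and so
$$|u^*Tu|^2\ge\rho^2-2\varepsilon^2=\alpha e^{-4L/k}-2\varepsilon^2\ge\alpha-4L/k-2\varepsilon^2.$$
This proves (c) and completes the induction.

**Conclusion** Take $\mathcal H=\mathcal H_r$. By (a) and (b), $\operatorname{Err}(\mathcal H)\le\varepsilon$. By (c),
$$\|P_{\mathcal H}TP_{\mathcal H}\|_{\rm HS}^2\ge\sum_{j\le r}\sigma_{j+d}^2-r\gamma\ge\sum_{j\le r}\sigma_j^2-d-r\gamma.$$
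Hence $\operatorname{Gap}(\mathcal H)\le\gamma+2\varepsilon^2\le12\sqrt{\nu L}+10\nu\le22\sqrt{\nu L}$. ∎

## D Lower bound

### D.1 Proof of Theorem 3

**The operator** The transfer operator of (2) maps $\exp(v^\top x-|v|^2/2)$ to the same function with $Kv/4$ in place of $v$. Expanding in Hermite polynomials, its restriction $T$ to mean-zero functions is the orthogonal sum of the symmetric tensor powers of $K/4$ of degrees $j\ge1$.

The summand of degree $j$ has norm $4^{-j}$ and dimension polynomial in $j$, so $T$ is Hilbert–Schmidt. Since $\nu(K)\le\nu$, the self-commutator of that summand has norm at most $j\,16^{-j}\nu$. Thus $\nu(T)\le\nu$.

We work with
$$A=4T=K\oplus R,\qquad\|R\|\le1/4.$$
Its first $r$ singular values equal $1$, and the next is $\sqrt{1-\nu}$. This also justifies the claims of Sec. 5.

Fix an $r$-dimensional space $\mathcal H$. Let $P=P_{\mathcal H}$, and let $B=PAP$ act on $\mathcal H$. Put $\theta=16\operatorname{Gap}(\mathcal H)$ and $\varepsilon=4\operatorname{Err}(\mathcal H)=\|(I-P)AP\|$. Then
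$$r\theta=\operatorname{tr}(I_{\mathcal H}-B^*B)=\operatorname{tr}\big(P(I-A^*A)\big)+\|(I-P)AP\|_{\rm HS}^2.\tag{7}$$
On $\mathcal H$ we also have the telescoping identity
$$A^k-B^k=\sum_{j<k}A^{k-1-j}(I-P)AP\,B^j.\tag{8}$$
Throughout, $\nu_0$ is a sufficiently small absolute constant.

**Step 1: the polynomial regimes.** Let $\mu=\max\{\sqrt\nu,\min\{\varepsilon,\nu^{1/3}\}\}$. We show that
$$\theta\ge\frac{\nu}{400\mu}.\tag{9}$$
The idea is that a space with small gap is concentrated near site $0$, and the dynamics carries it away.

Suppose (9) fails. Then $\theta\le\mu$ and $\min\{\varepsilon,\sqrt\theta\}\le\mu$. By (7) and the definition of $\varepsilon$, we get $\|(I-P)AP\|_{\rm HS}\le\mu\sqrt r$.

Let $\ell=\lfloor1/(20\mu)\rfloor\ge1/(40\mu)$ and $k=2\ell+1$, so that $k\mu\le0.15$. In the identity
$$I_{\mathcal H}-B^{*k}B^k=\sum_{j<k}B^{*j}(I_{\mathcal H}-B^*B)B^j,$$
each term has trace at most $r\theta$. So $\|B^k\|_{\rm HS}^2\ge r(1-k\theta)\ge0.85r$. With (8), this gives
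$$\|PA^kP\|_{\rm HS}\ge(\sqrt{0.85}-0.15)\sqrt r>0.77\sqrt r.$$

Let $D$ project onto the sites $|n|\le\ell$ of the summand $K$. Since $I-A^*A\succeq\nu\ell(I-D)$, equation (7) gives
$$\|(I-D)P\|_{\rm HS}^2\le\frac{r\theta}{\nu\ell}\le\frac r{10}.$$
Since $4\ell+1<m$, we have $DA^kD=0$. Hence
$$\|PA^kP\|_{\rm HS}\le2\|(I-D)P\|_{\rm HS}<0.64\sqrt r,$$
a contradiction. This proves (9).

**Step 2: the logarithmic regime.** Let $L=\min\{\log(\sqrt\nu/\varepsilon),1/\nu\}$, with $L=1/\nu$ if $\varepsilon=0$. We show that, for a large absolute constant $L_0$,
$$\theta\ge\sqrt{\nu L}/300\qquad\text{whenever }L\ge L_0.\tag{10}$$

Take $k=\lfloor\sqrt{L/\nu}\rfloor$. Then $2\le k\le m$ and $k\ge\frac12\sqrt{L/\nu}$. The values of $|n|$ at $k$ distinct sites sum to at least $\lfloor k^2/4\rfloor\ge k^2/8$. Since $\|R^k\|\le4^{-k}\le\|K^k\|$, it follows that
$$\|A^k\|=\|K^k\|\le e^{-\nu k^2/16}\le e^{-L/64}.$$
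By (8) and $\varepsilon\le\sqrt\nu e^{-L}$, every eigenvalue $z$ of $B$ satisfies
$$|z|^k\le e^{-L/64}+\sqrt L\,e^{-L}\le e^{-L/100}.$$
Therefore
$$\log(1/|z|^2)\ge\sqrt{\nu L}/50.\tag{11}$$

We pass from eigenvalues to singular values through the determinant, after removing the contribution of $R$. The operator $\widetilde A=A-(I-P)AP$ leaves $\mathcal H$ invariant and restricts to $B$ there. On the circle $|z|=3/8$ we have $\|(z-A)^{-1}\|\le8$, because $\|Kx\|\ge\|x\|/2$ and $\|R\|\le1/4$.

For $L_0$ large, $\varepsilon$ is small, so $\widetilde A$ has no spectrum on this circle. Its Riesz projection for the interior is within $C\varepsilon$ of that of $A$, which is the orthogonal projection onto the domain of $R$. Split $\mathcal H$ into the spectral subspaces $\mathcal H_{\rm in}$ and $\mathcal H_{\rm out}$ of $B$ for the interior and the exterior of the circle. They lie in the range and the kernel of the Riesz projection of $\widetilde A$, respectively. Consequently,
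$$\|Bx\|\le(\tfrac14+C\varepsilon)\|x\|\le\tfrac12\|x\|\quad\text{on }\mathcal H_{\rm in},$$
$$\|Bx\|\ge(\tfrac12-C\varepsilon)\|x\|\ge8^{-1/2}\|x\|\quad\text{on }\mathcal H_{\rm out}.$$

Since $I_{\mathcal H}-B^*B\succeq0$, its trace $r\theta$ is at least the trace of its compression to either subspace. The first subspace gives $r\theta\ge\frac34\dim\mathcal H_{\rm in}$.

For the second, let $t_j$ and $z_j$ be the singular values and eigenvalues of $B$ restricted to $\mathcal H_{\rm out}$. Then $t_j^2\in[1/8,1]$ and $\prod t_j=\prod|z_j|$. Using $1-x\ge\frac13\log(1/x)$ on $[1/8,1]$, and then (11),
$$r\theta\ge\sum_j(1-t_j^2)\ge\frac13\sum_j\log\frac1{|z_j|^2}\ge\frac{\sqrt{\nu L}}{150}\dim\mathcal H_{\rm out}.$$
One of the two dimensions is at least $r/2$, and $\nu L\le1$. This proves (10).

**Step 3: combining the bounds.** Inequality (9) reads
$$400\,\theta\ge\max\big\{\nu^{2/3},\ \min\{\sqrt\nu,\nu/\varepsilon\}\big\}.$$
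If $\log(\sqrt\nu/\varepsilon)\le L_0$, then $\sqrt{\nu\log(1+16\nu/\varepsilon^2)}\le C\min\{\sqrt\nu,\nu/\varepsilon\}$. Hence $\theta\ge c\,\Psi(\nu,\varepsilon/4)$.

Otherwise $L\ge L_0$, provided $\nu_0\le1/L_0$. Then $\Psi(\nu,\varepsilon/4)\le C\sqrt{\nu L}$, and (10) gives the same conclusion. ∎

### D.2 Proof of Corollary 1

The lower bound follows from Theorem 3, since $\Psi$ is nonincreasing in $\varepsilon$. For the upper bounds, recall that the gap never exceeds $1$.

If $\varepsilon\ge C_1\sqrt\nu$, apply Theorem 1 with $\eta=\min\{\varepsilon/C_1,\nu^{1/3}\}$. The gap is at most $C(\nu^{2/3}+\nu/\varepsilon)$. This is at most $C\Psi$, because $\log(1+x)\ge x/2$ on $[0,1]$.

In the other cases, apply Theorem 2 with $\varepsilon'=\min\{\varepsilon,\nu\}$. If $\varepsilon\le\nu^{1/2+a}$, then
$$\log(1/\varepsilon')\le2\log(1/\varepsilon)\le a^{-1}\log(\nu/\varepsilon^2),$$
which gives $\kappa=a^{-1/2}$. The choice $a=1/2$ covers all $\varepsilon\le\nu$.

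Finally, if $\nu<\varepsilon<C_1\sqrt\nu$, the gap is at most $C\sqrt{\nu\log(1/\nu)}$, while $\Psi\ge c\sqrt\nu$. ∎
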